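# Near-Optimal Control in Slowly Changing POMDPs with Memoryless Options and Sensor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Options are usually considered unable to handle partial observability on their own. When an option terminates, a memoryless top-level policy picks the next one from the current observation, and what the agent knew appears to be lost. We show that sensor noise removes this obstacle if the agent acts much faster than its environment changes: an option can wait for a noise value that names its successor, and only then terminate.

Consider finite $H$-step POMDPs in which the state changes with probability at most $\Lambda/H$ per step, at most $m$ states look alike, and every observation contains a fresh uniform noise symbol with $k$ values. For fixed $m$ and $\Lambda\ge1$ and large $H$, the worst-case loss in average reward of the best standard options, against the best history-dependent policy, is
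$$k^{-2/(m+1)}+H^{-2/(m+3)}$$
up to a logarithmic factor. This assumes that the first step of an episode is recognizable; otherwise, $m+2$ replaces $m$. We also treat finite-state POMDPs with arbitrary atomless sensors, such as Gaussian ones. There, the loss vanishes as the control frequency grows, and it can be made arbitrarily small in every goal-reaching task that has a wait action.

## 1 Introduction

An agent that acts over long periods with limited sensors needs both temporal abstraction and memory. Options provide the former (Sutton, Precup and Singh 1999). The latter normally comes from a separate device, such as a belief state (Kaelbling, Littman and Cassandra 1998), a Finite State Controller (FSC; Meuleau et al. 1999), an external memory (Peshkin, Meuleau and Kaelbling 1999) or a recurrent network (Bakker 2001).

Steckelmacher et al. (2018), following a suggestion of Precup (2000), ask whether options can play both roles. They prove that standard options cannot represent a two-node FSC that alternates between two actions under a constant observation. They then recover all FSCs with Option-Observation Initiation Sets (OOIs), through which the previous option restricts the next one. Ishida and Henriques (2024) identify the same weakness, and feed the previous option to the top-level policy. Quantitative results on finite memory (Kara and Yüksel 2022; Kutay, Eryilmaz and Shroff 2026) likewise concern agents whose next memory state is computed from the previous one.

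This paper shows that unmodified options can do the job, given noise and time, and determines how much of each they need. We prove that:

1. With enough observation noise, standard options simulate any FSC that is updated at random, sufficiently rare times (Section 3.1).
2. In slowly changing finite-horizon POMDPs, their loss decays polynomially in the number of noise values and in the horizon. The bound depends on how many states look alike, but not on the total number of states, observations or actions (Section 3.2).
3. Both exponents are optimal, however many options are used (Section 3.3).
4. In finite-state POMDPs, any atomless sensor suffices for near-optimality, if the control frequency is high enough or the task is goal-reaching with a wait action (Section 4).

Unlike OOIs, our construction adds no link between consecutive options. Unlike an external memory, the noise cannot be written to. The counterexample of Steckelmacher et al. remains valid, as it concerns a noiseless sensor and a change of node at every step. All our results are about what options can represent, and we make no claim about learning them.

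### 1.1 Motivating Example

In the gathering task of Steckelmacher et al., a robot shuttles between a root and two terminals, green and blue. It finds out at a terminal where its next trip should lead, but it chooses that trip at the root, which always looks the same.

Suppose that one camera pixel flickers at random between 0 and 1, and that the robot may idle. We give it two options that return to the root. The first is selected when the next trip should be to the green terminal, and terminates at the root only when the pixel shows 0. The second is selected for blue, and terminates only when the pixel shows 1. At the root, the top-level policy heads for green on 0 and for blue on 1.

All policies and termination functions are memoryless, yet the task is solved, at an average cost of one idle step per trip. The pixel is uninformative, but its value *given that an option has just terminated* is the agent's memory. This is rejection sampling with shared randomness (Harsha et al. 2010), and is related to communication through timing (Anantharam and Verdú 1996).

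A general task requires passing on a belief and an estimate of the elapsed time. Finer estimates need more messages, and more messages mean longer waits. Our main theorems resolve this trade-off.

## 2 Background

This section defines slow POMDPs, option agents and FSCs. We write $[k]=\{1,\dots,k\}$. Logarithms are in base 2, and $|\cdot|$ is the Euclidean norm on vectors.

### 2.1 Slow POMDPs

A finite POMDP has states $S$, actions $A$, an initial distribution, transition matrices $T_a$ and rewards $r(s,a)\in[0,1]$. The state determines a *percept* $x_t=o(s_t)\in X$. The *aliasing* is the largest number of states that share a percept.

The agent observes only $y_t=(x_t,u_t)$. The *tag* $u_t$ is uniform on $[k]$ and independent of the current state and of the past. The case $k=1$ is a noiseless sensor. The start is *announced* if $y_0$ also carries a mark that no later observation has.

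The value of a policy is
$$J=\frac1H\,\mathbb E\sum_{t=0}^{H-1}r(s_t,a_t),$$
and $V^*$ is the largest value of a history-dependent policy. Such a policy could draw the tags itself, so $V^*$ is attained by a deterministic policy that ignores them.

The POMDP is *$\Lambda$-slow* if $T_a(s,s)\ge1-\Lambda/H$ for all $s$ and $a$. Equivalently, $T_a=I+Q_a/H$ for rate matrices $Q_a$ with exit rates at most $\Lambda$. This describes a continuous-time task of unit duration, controlled at frequency $H$. See Alt, Schultheis and Koeppl (2020) and Novikov (2026) for related models.

### 2.2 Options

An *option agent* has a finite set of options, each with a policy $\pi_\omega(a\mid y)$ and a termination function $\beta_\omega(y)$, and a top-level policy $\mu(\omega\mid y)$. It draws $\omega_0$ from $\mu(\cdot\mid y_0)$. At each $t\ge1$, with probability $\beta_{\omega_{t-1}}(y_t)$ it draws $\omega_t$ from $\mu(\cdot\mid y_t)$, and otherwise it keeps $\omega_t=\omega_{t-1}$. It then draws $a_t$ from $\pi_{\omega_t}(\cdot\mid y_t)$. Standard initiation sets only constrain $\mu$, so we omit them.

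### 2.3 Finite State Controllers

We use FSCs whose nodes are pairs $i=(x,j)$. Here $x$ is the percept at the last update, and $j\in[K]$ is a *label*. The first node is $(x_0,j)$ with $j\sim\eta^0(\cdot\mid x_0)$. An *update* at time $t$ replaces node $i$ by $(x_t,j)$ with $j\sim\eta(\cdot\mid i,x_t)$. Actions are drawn from $\psi(\cdot\mid i)$.

An ordinary FSC is updated at every step. In a *$p$-lazy* execution, it is updated at each $t\ge1$ independently with probability $p$, and keeps its node otherwise.

## 3 Signalling Through Termination

We first simulate lazy FSCs with options. We then build a small lazy FSC that is near-optimal, and finally show that no other use of options is substantially better.

### 3.1 Noise Makes Options as Expressive as Lazy FSCs

The following result does not need slowness. It also holds when the percept is a random function of the state, as long as the tag is independent of both.

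**Theorem 1.** *Consider an FSC with $K$ labels, and let $\sigma\in(0,1]$ satisfy $\sigma k\ge K$ and $p\le\sigma/(2K)$. If the start is announced, an agent with $|X|K$ options produces the same distribution of states and actions as the $p$-lazy execution of the FSC. If it is not, the same holds up to total variation distance $\sigma$.*

*Proof.* Give the labels disjoint sets $U_1,\dots,U_K$ of $\lfloor\sigma k/K\rfloor$ tags each. Every set has the same probability $q\ge\sigma/(2K)\ge p$, and their union has probability at most $\sigma$. Create one option per node $i$, with policy $\psi(\cdot\mid i)$. For $u\in U_j$, let
$$\beta_i(x,u)=\frac pq\,\eta(j\mid i,x),\qquad \mu\big((x,j)\mid x,u\big)=1 .$$
On the remaining tags, no option terminates. On those tags, and on a marked first observation, $\mu$ selects $(x,j)$ with probability $\eta^0(j\mid x)$.

Given the past, $s_t$ and $x_t$, option $i$ terminates and is followed by $(x_t,j)$ with probability $p\,\eta(j\mid i,x_t)$. It continues with probability $1-p$. These are the lazy transitions. The first option has the right distribution unless the start is unannounced and $u_0\in\bigcup_jU_j$. ∎

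Some laziness is unavoidable. For any option agent, let $\nu_x(j)=\frac1k\sum_u\mu(j\mid x,u)$, which is a probability distribution over options. Then
$$\Pr(\omega_t=j\mid\omega_{t-1}=i,\ x_t=x)\le\nu_x(j)\qquad\text{for all }j\ne i. \tag{1}$$

### 3.2 Standard Options are Near-Optimal in Slow POMDPs

Let $d=m$ if the start is announced and $d=m+2$ otherwise, and put
$$\rho=k^{-2/(d+1)}+H^{-2/(d+3)} .$$

**Theorem 2.** *For all $m\ge1$ and $\Lambda\ge1$, there is a constant $C$ with the following property. For all $H$ and $k$, every $\Lambda$-slow POMDP with aliasing at most $m$ has an option agent with*
$$V^*-J\le C\rho\log(2+1/\rho).$$

In this section, $C$ denotes constants that depend only on $m$ and $\Lambda$. Fix an integer $n\ge1$, and set
$$\tau=n/H,\qquad\lambda=\Lambda/H,\qquad\kappa=n\lambda=\Lambda\tau .$$
We assume $\kappa\le1/2$. By the usual uniformization, $T_a=(1-\lambda)I+\lambda\hat T_a$ with $\hat T_a=I+Q_a/\Lambda$ stochastic. Thus each transition is independently an *event* with probability $\lambda$. At an event the state moves according to $\hat T_a$, and otherwise it stays put.

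The *coarse POMDP* has the same initial distribution, percepts and rewards, and transition matrices $(1-\kappa)I+\kappa\hat T_a$. We call its steps *stages*. Let $L$ be the power of two with $2/\tau\le L<4/\tau$, and let $B\sim\mathrm{Bin}(H,1/n)$. The coarse objective is
$$J_w=\sum_{\ell=0}^{L-1}w_\ell\,\mathbb E\,r(s_\ell,a_\ell),\qquad w_\ell=\tau\Pr(B>\ell).$$
The weights sum to at most $\tau\,\mathbb EB=1$. They account for the random number of updates that a lazy FSC performs in an episode.

**Lemma 1.** *Some policy of the coarse POMDP has $J_w\ge V^*-C\tau$.*

*Proof.* Let $L_0=\lfloor1/\tau\rfloor$, and take a deterministic optimal policy of the original POMDP. Cut the first $nL_0$ transitions into blocks of $n$. Modify the process so that each block contains one uniformly placed event with probability $\kappa$, and no event otherwise. This changes the law of the events in a block by $\kappa(1-(1-\lambda)^{n-1})\le\kappa^2$ in total variation.

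A coarse agent can imitate the modified process while keeping a simulated history. At each stage, it computes the actions $a^0,\dots,a^{n-1}$ that the policy would take in the block if the percept stayed constant. It draws $i$ uniformly and plays $a^i$. If the percept changes, it records the change just after step $i$ of the block. Otherwise it records a constant block.

The simulated history and the state then have the same joint law as at the ends of blocks in the modified process. The stage reward, multiplied by $\tau$ and averaged over $i$, equals the contribution of an event-free block to $J$. Writing $\bar r_\ell=\mathbb E\,r(s_\ell,a_\ell)$, and counting $\tau$ for the leftover steps, we obtain
$$\tau\sum_{\ell<L_0}\bar r_\ell\ \ge\ V^*-L_0(\kappa^2+\tau\kappa)-\tau\ \ge\ V^*-C\tau. \tag{2}$$

At stage $L_0$, let the agent choose the action with the largest expected immediate reward given all its information, and hold it forever. The state changes with probability at most $\kappa$ per stage. Therefore $\bar r_\ell\le\bar r_{L_0}+\kappa(L_0-\ell)$ for $\ell<L_0$, because the agent could have replayed $a_\ell$. Also, $\bar r_\ell\ge\bar r_{L_0}-\kappa(\ell-L_0)$ for $\ell\ge L_0$. For every integer $j\ge0$, it follows that
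$$\sum_{\ell<j}\bar r_\ell\ \ge\ \sum_{\ell<L_0}\bar r_\ell+\bar r_{L_0}(j-L_0)-\kappa(j-L_0)^2 .$$

Substitute $j=\min(B,L)$, take expectations and multiply by $\tau$. The left side becomes $J_w$. We have $\mathbb EB=1/\tau$, $\operatorname{Var}B\le1/\tau$ and
$$\mathbb E(B-L)_+\le\frac{\operatorname{Var}B}{L-1/\tau}\le1 .$$
Hence $\mathbb E(j-L_0)\ge-1$ and $\mathbb E(j-L_0)^2\le1/\tau+1$. The claim follows from (2). ∎

We next compress this policy into an FSC. The net used below is the classical one for approximating convex bodies (Dudley 1974; Bronshtein and Ivanov 1975). Replacing a node by a dominating mixture follows Poupart and Boutilier (2003). Rounding at every stage would give worse exponents, so we round on a binary-counter schedule, in the spirit of Bentley and Saxe (1980).

**Lemma 2.** *Some FSC whose nodes determine its actions has $J_w\ge V^*-C\tau$ and*
$$K\le C\left(\frac{\log(1/\tau)}{\tau}\right)^{(m+1)/2}.$$

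*Proof.* A *plan* at $(\ell,x)$ is a deterministic policy for stages $\ell,\dots,L-1$ that starts from percept $x$. Its expected weighted rewards from the states in $o^{-1}(x)$ form a vector $\alpha$ with entries in $[0,1]$. Let $\zeta=\tau/\log L$.

*Rounding a plan.* For each distribution $b$ on $o^{-1}(x)$, fix a plan whose vector $\alpha_b$ maximizes $\langle b,\alpha\rangle$. Let $\hat b=b+\Pi\alpha_b$, where $\Pi$ is the orthogonal projection on vectors with zero sum. The points $\hat b$ lie in a set of diameter at most $C$ and affine dimension at most $m-1$. A maximal $\sqrt\zeta$-separated subset of them therefore has at most $C\zeta^{-(m-1)/2}$ elements. Choose one plan for each element, and call this set of plans $\mathcal D_{\ell,x}$.

Every $b$ has a selected $b'$ with $|\hat b-\hat b'|^2\le\zeta$. By the optimality of $\alpha_{b'}$ at $b'$,
$$\langle b,\alpha_b-\alpha_{b'}\rangle\le\langle b-b',\Pi(\alpha_b-\alpha_{b'})\rangle\le\tfrac14|\hat b-\hat b'|^2\le\zeta .$$
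For any plan with vector $\alpha$, we thus have $\min_b\max_{\alpha'\in\mathcal D_{\ell,x}}\langle b,\alpha'-\alpha\rangle\ge-\zeta$. By the minimax theorem, some distribution on $\mathcal D_{\ell,x}$ has mean vector at least $\alpha-\zeta$ in every coordinate. To *round* the plan is to replace it by a draw from this distribution.

*The controller.* At stage 0, it rounds an optimal plan. Later, it rounds the continuation of its current plan whenever the percept changes or the plan expires. The plan adopted at stage 0 never expires. A plan adopted at stage $\ell'>0$ expires at stage $\ell'+2^v$, where $2^v$ is the largest power of two dividing $\ell'$.

The exponent $v$ increases at each expiry. A change of percept therefore causes at most $\log L$ roundings before the next change. The expected number of roundings is at most $1+\kappa L\log L\le C\log L$.

Between roundings, the weighted reward collected so far, plus the value of the current plan at the true state, is a martingale. A rounding lowers its conditional expectation by at most $\zeta$, whatever the state. The total loss is at most $C\zeta\log L=C\tau$, and Lemma 1 gives the bound on $J_w$.

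*The labels.* A label consists of the current stage $\ell$, the adoption stage $\ell'$, and the index of the plan in $\mathcal D_{\ell',x}$. The percept has been constant since $\ell'$. The node therefore determines the action and, together with the next percept, the continuation of the plan. Moreover, $\ell'$ is obtained from $\ell$ by clearing a number of its lowest bits, so it takes at most $1+\log L$ values. Hence $K\le CL(1+\log L)\zeta^{-(m-1)/2}$, as claimed. After stage $L-1$, the controller behaves arbitrarily. ∎

**Lemma 3.** *Let $p=(1/n-\lambda)/(1-\lambda)$, so that $0<p\le1/n$. In the original POMDP, the $p$-lazy execution of this FSC has $J\ge V^*-C\tau$.*

*Proof.* Continue the execution beyond time $H$, and count step 0 as update number 0. Call a step *active* if it is an update or the transition into it is an event. Steps $t\ge1$ are active independently with probability $1-(1-p)(1-\lambda)=1/n$. Their types (update, event, or both) are i.i.d. and independent of their times, and each includes an event with probability $\kappa$. The sequence of states and nodes at active steps is therefore independent of the times.

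From one update to the next, there is no event with probability $1-\kappa$, and there are two or more with probability at most $\kappa^2$. The state transition is thus within total variation $\kappa^2$ of the coarse one. If $r_\ell$ is the reward at update $\ell$, then
$$\sum_{\ell<L}w_\ell\,\mathbb Er_\ell\ge J_w-L\kappa^2\ge V^*-C\tau .$$

Delete from the reward sequence every step whose most recent active step, itself included, is not an update. On average, at most $\kappa H$ of the first $H$ steps are deleted. The expected mean of the first $H$ remaining terms is therefore at most $J+\kappa$.

What remains is $r_0,r_1,\dots$, each repeated a geometric number of times with mean $n$. These numbers are i.i.d. and independent of $(r_\ell)$. Term $t$ comes from update $\ell$ with probability $\Pr(\mathrm{Bin}(t,1/n)=\ell)$. Summing over the time of success number $\ell+1$ gives
$$\frac1H\sum_{t<H}\Pr\big(\mathrm{Bin}(t,1/n)=\ell\big)=\tau\Pr(B>\ell)=w_\ell .$$
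As rewards are nonnegative, $J+\kappa\ge\sum_{\ell<L}w_\ell\,\mathbb Er_\ell$. ∎

*Proof of Theorem 2.* Take $n=\lceil C_1H\rho\log(2+1/\rho)\rceil$ for a large constant $C_1$. Since $H\rho\ge1$, the value $\tau$ lies between $C_1\rho\log(2+1/\rho)$ and twice this number. If $\Lambda\tau>1/2$, the theorem is trivial.

Otherwise, let $\sigma=1$ for an announced start and $\sigma=\tau$ for an unannounced one. We have $1/\tau\le\log(1/\tau)/\tau\le1/(C_1\rho)$. Lemma 2 then gives, for $C_1$ large enough,
$$\frac K\sigma\le C(C_1\rho)^{-(d+1)/2}\le k,\qquad \frac{2K}{\sigma\tau}\le C(C_1\rho)^{-(d+3)/2}\le H .$$
The second inequality implies $p\le1/(\tau H)\le\sigma/(2K)$. Theorem 1 and Lemma 3 yield an option agent with loss at most $C\tau$. ∎

### 3.3 Both Exponents are Optimal

An agent could use more options than tags, randomize its top-level policy, or send ambiguous messages. None of this improves the exponents.

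**Theorem 3.** *For every $m\ge1$, there are $c>0$ and $H_0$ with the following property. For each $H\ge H_0$, there is a 1-slow POMDP with aliasing $m$ in which, for every $k$, every option agent has*
$$V^*-J\ge c\rho .$$

The task forces the agent to remember a belief while running a clock. An accurate random clock must advance in many small steps, an idea that we borrow from Aldous and Shepp (1987). Each of these steps is a termination, and has to carry the belief with it.

*Proof.* Constants $c,C$ now depend only on $m$, and $H$ is large.

**The task.** Let $\Theta$ be the set of probability vectors on $[m]$ whose entries are multiples of $1/H$. For $\theta$ uniform on $\Theta$, counting grid points gives
$$\Pr(|\theta-v|\le2R)\le CR^{m-1}\qquad\text{for all }v\in\mathbb R^m,\ R\ge1/H. \tag{3}$$
A state consists of a percept in $\Theta\cup\{\mathsf{dark},\mathsf{done}\}$ and a hidden index $\xi\in[m]$ that never changes. There are two equally likely kinds of episodes:

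- In a *cued* episode, the first percept is a uniform $\theta\in\Theta$, and $\xi$ has law $\theta$.
- In an *uncued* episode, the first percept is $\mathsf{dark}$ and $\xi=1$. We then let $\theta$ be the unit vector $e_1$.

Define $D_H=0$ and $D_t=D_{t+1}+(1-D_{t+1}^2/2)/H$. These numbers lie in $[0,1]$, and decrease by between $1/(2H)$ and $1/H$ per step. An action is a pair $a=(z,\hat\theta)\in\{D_1,\dots,D_H\}\times\Theta$. At each step, a percept in $\Theta$ becomes $\mathsf{dark}$ with probability $1/H$, and $\mathsf{dark}$ becomes $\mathsf{done}$ with probability $z/H$. There are no other changes. The reward is
$$r=\tfrac14\Big(\tfrac52-|\hat\theta-e_\xi|^2+\mathbf 1_{\mathsf{done}}-\tfrac{z^2}2\mathbf 1_{\mathsf{dark}}\Big)\in[0,1].$$

Given $\theta$, the index $\xi$ is independent of all observations. Hence $\mathbb E|\hat\theta_t-e_\xi|^2=\mathbb E|\hat\theta_t-\theta|^2+\mathbb E|\theta-e_\xi|^2$.

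The last two terms in the bracket define a fully observable problem. By backward induction, $D_t$ is the difference between its optimal values in $\mathsf{done}$ and in $\mathsf{dark}$ at time $t$. Playing $z$ in the dark loses $(z-D_{t+1})^2/(2H)$. So $a_t^*=(D_{t+1},\theta)$ is optimal, and
$$V^*-J\ \ge\ \frac1{8H}\sum_{t<H}\mathbb E\big[\mathbf 1_{x_t=\mathsf{dark}}\,|a_t-a_t^*|^2\big]. \tag{4}$$
Fix an option agent, and let $\varepsilon=\max(V^*-J,\,1/H)$ and $W=\lfloor H/4\rfloor$.

**Step 1: a Markov chain of options.** Run the agent with the exit from $\mathsf{dark}$ blocked. A trajectory that ends in the dark has real probability at least $(1-1/H)^H\ge1/4$ times its probability in this blocked process. Condition on the episode being cued and on $x_W=\mathsf{dark}$. This has probability at least $c$, and leaves $\theta$ uniform. Unless stated otherwise, expectations now refer to this conditioned process.

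Let $\mathcal F_t$ be generated by $\theta$ and the trajectory up to $\omega_t$. From time $W$ on, $(\omega_t)$ is a Markov chain for this filtration, with a fixed matrix $P$. Also $\mathbb E[a_{t+1}\mid\mathcal F_t]=f(\omega_t)$ for a fixed function $f$. Neither $P$ nor $f$ depends on $\theta$. With $E_t=f(\omega_t)-a^*_{t+1}$, inequality (4) and Jensen's inequality give
$$\sum_{t=W}^{H-2}\mathbb E|E_t|^2\le C\varepsilon H. \tag{5}$$

**Step 2: the chain moves in small steps.** Define
$$g=\frac1W\sum_{s=0}^{W-1}P^sf,\qquad\phi_t=\frac1W\sum_{s=0}^{W-1}a^*_{t+s+1},\qquad Z_t=g(\omega_t)-\phi_t .$$
For $W\le t\le2W$, we have $Z_t=\frac1W\sum_{s<W}\mathbb E[E_{t+s}\mid\mathcal F_t]$, so $\mathbb E|Z_t|^2\le C\varepsilon$ by (5). The drift telescopes:
$$\Gamma_t=\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]=\tfrac1W\,\mathbb E[E_{t+W}-E_t\mid\mathcal F_t].$$
By Cauchy–Schwarz and (5), $\mathbb E\big(\sum_{t=W}^{2W-1}|\Gamma_t|\big)^2\le C\varepsilon$. The martingale $M_t=Z_t-Z_W-\sum_{s=W}^{t-1}\Gamma_s$ thus has $\mathbb E|M_{2W}|^2\le C\varepsilon$. Doob's inequality, the orthogonality of martingale increments and $|\phi_{t+1}-\phi_t|\le1/H$ now give
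$$\mathbb E\max_{W\le t\le2W}|Z_t|^2\le C\varepsilon,\qquad \mathbb E\sum_{t=W+1}^{2W}|g(\omega_t)-g(\omega_{t-1})|^2\le C\varepsilon. \tag{6}$$

Let $\bar g(u)=\sum_j\mu(j\mid\mathsf{dark},u)\,g(j)$. Given the past, the tag $u_t$ and a termination at time $t$, the mean of $g(\omega_t)$ is $\bar g(u_t)$. If $t_1<\dots<t_q$ are the termination times in $(W,2W]$, Jensen's inequality therefore gives
$$\mathbb E\sum_{i=1}^q|\bar g(u_{t_i})-g(\omega_{t_i-1})|^2\le C\varepsilon. \tag{7}$$

Let $R^2=C_2\varepsilon$ for a large constant $C_2\ge1$. With probability at least $1/2$, the three random quantities in (6) and (7) are all at most $R^2$. We call such a trajectory *good*. We may assume $R\le1/100$, since otherwise $\varepsilon\ge c\rho$ already holds.

**Step 3: few options and tags can serve a given $\theta$.** Write $v=(v^0,v')$ for a point of $\mathbb R\times\mathbb R^m$. Then $\phi_t=(\phi^0_t,\theta)$, where $\phi_t^0$ is deterministic and decreasing, and
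$$\phi^0_0-\phi^0_W\ge0.1,\qquad\phi^0_W-\phi^0_{2W}\ge0.1 .$$
Call $v$ *late* if $v^0\le\phi^0_W+2R$. Let $Y_\theta$ be the set of late points with $|v'-\theta|\le2R$. On a good trajectory, all points $g(\omega_t)$ with $W\le t\le2W$, and all points $\bar g(u_{t_i})$, lie in $Y_\theta$. Moreover,
$$g^0(\omega_W)-g^0(\omega_{2W})\ge0.08. \tag{8}$$

With $\nu=\nu_{\mathsf{dark}}$, we claim that
$$\mathbb E\,\#\{u:\bar g(u)\in Y_\theta\}\le CkR^{d-1},\qquad \mathbb E\,\nu\{j:g(j)\in Y_\theta\}\le CR^{d-1}. \tag{9}$$
For an announced start, this follows directly from (3).

For an unannounced start, consider uncued episodes with the exit blocked. There $\omega_0$ has law $\nu$, and the chain has the same $P$ and $f$ from time 0. By (4), the bound (5) holds for these episodes with the sum starting at 0. As in Step 2, $\mathbb E|Z_0|^2\le C\varepsilon$, and so
$$\frac1k\sum_u\big(\bar g^0(u)-\phi_0^0\big)^2\le\sum_j\nu(j)\big(g^0(j)-\phi^0_0\big)^2\le CR^2 .$$
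The first coordinate of a late point differs from $\phi_0^0$ by at least $0.08$. Hence both the fraction of tags with $\bar g(u)$ late, and the $\nu$-mass of options with $g(j)$ late, are at most $CR^2$. Applying (3) to these tags and options proves (9).

**Step 4: many tags are needed.** On a good trajectory, set $v_i=\bar g^0(u_{t_i})$ for $i\le q$, and $v_{q+1}=g^0(\omega_{2W})$. The option is constant between terminations, so
$$\sum_{i=1}^q(v_{i+1}-v_i)^2\le9R^2,\qquad v_1-v_{q+1}\ge0.07 .$$
Suppose that the sequence reaches a new strict minimum $q'$ times after $v_1$. Each time, the minimum falls by at most the length of the corresponding step. Cauchy–Schwarz gives $0.07\le3R\sqrt{q'}$.

The numbers $v_1,\dots,v_q$ take at least $q'$ distinct values. So at least $c/R^2$ distinct tags have $\bar g(u)\in Y_\theta$. Comparing with (9),
$$kR^{d+1}\ge c. \tag{10}$$

**Step 5: many time-steps are needed.** Let $\delta=40R^2\le0.004$ and $I_l=[l\delta,(l+1)\delta)$. By (8), on a good trajectory $g^0(\omega_t)$ crosses at least $0.08/\delta-1$ multiples of $\delta$ downwards. A step of length $\Delta>\delta$ crosses at most $2\Delta^2/\delta^2$ of them, so such steps account for at most $2R^2/\delta^2=0.05/\delta$. For at least $0.02/\delta$ integers $l$, some step therefore goes from $I_l$ to $I_{l-1}$.

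Given $\theta$, define:

- $N_l$, the expected number of $t\in[W,2W)$ with $g^0(\omega_t)\in I_l$;
- $O_l$, the set of options $j$ with $g(j)\in Y_\theta$ and $g^0(j)\in I_{l-1}$;
- $p_l$, the probability that $g^0(\omega_t)\in I_l$ and $\omega_{t+1}\in O_l$ for some $t\in[W,2W)$.

Such a step changes the option, so (1) gives $p_l\le\min(1,N_l\nu(O_l))\le\sqrt{N_l\nu(O_l)}$. The sets $O_l$ are disjoint, and $\sum_lN_l\le H$. By Cauchy–Schwarz, Jensen's inequality and (9),
$$\frac{0.01}\delta\le\mathbb E\sum_lp_l\le\sqrt{H\,\mathbb E\,\nu\{j:g(j)\in Y_\theta\}}\le\sqrt{CHR^{d-1}} .$$
Hence
$$HR^{d+3}\ge c. \tag{11}$$

Since $R^2=C_2\varepsilon$, inequalities (10) and (11) give $\varepsilon\ge c\rho$. Finally, $\rho\ge H^{-1/2}$, so $c\rho>1/H$ for large $H$, and $\varepsilon=V^*-J$. ∎

For $k=1$, the loss stays above a constant at every control frequency. Adding pure noise to the observations is thus what lets standard options approach the optimum in this task. The proof also allows a comparison with explicit memory.

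**Corollary.** *In the POMDP of Theorem 3, every ordinary FSC with $K$ labels has $V^*-J\ge cK^{-2/(m+1)}-1/H$.*

*Proof.* In the dark, its node is a Markov chain on $K$ values, which is all that (5), (6) and (8) require. The argument of Step 4, applied to $g^0$ along this chain, finds $c/R^2$ distinct nodes with $g$ in $Y_\theta$, with probability at least $1/2$. By (3), the expected number of such nodes is at most $CKR^{m-1}$. ∎

Suppose that the start is announced, $H$ is large and $k\le H^{(m+1)/(m+3)}$. Up to a logarithmic factor, standard options with $k$ tags then have no larger a worst-case loss than FSCs with $k$ labels. In this sense, a bit of noise is worth a bit of memory.

## 4 Arbitrary Atomless Sensors

Real sensors do not separate a percept from a tag. We now let the observation in state $s$ be drawn afresh from an arbitrary atomless distribution $F_s$. The distributions may overlap, as with Gaussian noise. States and actions remain finite, and the start is unannounced.

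### 4.1 Extracting Tags

Define the percept of $s$ to be the distribution $F_s$ itself. An agent that sees percepts can simulate the sensor, so it suffices to compete with such agents.

Choose a finite measurable partition of the observation space on which distinct distributions $F_s$ differ. We call the cell containing an observation its *reading*. From $h$ independent readings, the percept can be decoded with an error probability at most $\chi_h$, where $\chi_h\to0$.

Lyapunov's theorem (1940) states that finitely many finite atomless measures have a convex joint range. As in Dvoretzky, Wald and Wolfowitz (1951), for any $k$ it lets us split each cell into $k$ parts, each holding a fraction $1/k$ of the cell's mass under every $F_s$. The index of the part is a uniform tag, independent of the state and of the reading.

### 4.2 Acting Fast Suffices

**Theorem 4.** *Fix finite sets $S$ and $A$, an initial distribution, rewards in $[0,1]$, rate matrices $Q_a$ and an atomless sensor. In the $H$-step POMDP with $T_a=I+Q_a/H$, the infimum of $V^*-J$ over option agents tends to 0 as $H\to\infty$.*

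*Proof.* Fix small $\tau_0,\sigma>0$ and an integer $h$. Apply Lemmas 1 to 3 to the POMDP with observed percepts, with $n=\lceil\tau_0H\rceil$. For large $H$, they give a $p$-lazy FSC with $p\le1/(\tau_0H)$, loss at most $C\tau_0$, and size bounded independently of $H$.

We build a second FSC that sees only readings. Its label is either a node of the first FSC, or such a node (or a start symbol) together with an open list of fewer than $h$ readings. The number of labels is at most some $K'$ independent of $H$. It starts with an empty list, and runs $p'$-lazily with $p'=\sigma/(2K')$. At an update:

- If no list is open, it opens one with probability $p/p'$, which is at most 1 for large $H$.
- If a list is open, it appends the current reading. On the $h$-th reading, it decodes the percept, applies $\eta$ or $\eta^0$, and closes the list.

It acts like the first FSC when no list is open, and arbitrarily otherwise.

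A list stays open for $h/p'$ steps on average. Unless a decoding error occurs, or an event occurs while a list is open, the run can be coupled with a lazy run of the first FSC into which these extra steps are inserted. The latter run has on average at most $1+1/\tau_0$ updates in $H$ steps. The additional loss is therefore at most
$$\Big(1+\frac1{\tau_0}\Big)\Big(\chi_h+\frac{(\Lambda+1)h}{p'H}\Big).$$

Theorem 1, with $k=\lceil K'/\sigma\rceil$ extracted tags, turns the second FSC into an option agent at a further cost of at most $\sigma$. Let $H\to\infty$, then $h\to\infty$, then $\sigma,\tau_0\to0$. ∎

### 4.3 Being Able to Wait Suffices

**Theorem 5.** *Consider a POMDP with finitely many states and actions, arbitrary transitions, an atomless sensor, and a wait action that leaves every state unchanged. For any set of goal states, the supremum of the probability of eventually reaching it is the same for option agents as for history-dependent policies.*

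*Proof.* For agents that see percepts, the supremum is approached by deterministic policies that act for finitely many steps. Fix such a policy, with horizon $H$. We use two kinds of options.

- A *sensing option* stores a percept history and a list of at most $h$ readings, and always waits. If its list is not full, its successor is the sensing option with the current reading appended. If the list is full, its successor is the acting option whose history is extended by the decoded percept.
- An *acting option* stores a percept history. Its successor is the sensing option with the same history and an empty list.

Sensing options with a history of length $H$ never terminate, so the total number $N$ of options is finite.

For a large integer $G$, let each acting option own one tag and each sensing option own $G$ tags, and leave $G^2$ further tags unowned. The top-level policy starts the owner of the current tag. On an unowned tag, it starts the sensing option with empty history and empty list. An option terminates exactly when its successor owns the current tag. An acting option performs the action of the policy when it sees its own tag, and waits otherwise.

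The first option is wrong with probability at most $N/G$. The possible successors of a partial list own equally many tags, so the stored readings are independent and unbiased. An acting option starts on its own tag, and so acts at once. It acts again only if this tag recurs before any tag of its successor, which has probability $1/(G+1)$.

Up to waiting, the agent therefore reproduces the policy, except with probability at most
$$\frac NG+H\Big(\chi_h+\frac1{G+1}\Big).$$
Let $G\to\infty$, then $h\to\infty$. ∎

## 5 Conclusion and Future Work

Standard options can carry memory across terminations by choosing the noise value on which they stop. In slow POMDPs with uniform tags, we have determined their worst-case loss up to a logarithmic factor, jointly in the amount of noise and in the control frequency. With atomless sensors and finite state spaces, acting fast enough makes them near-optimal, and so does a wait action in goal-reaching tasks. In these settings, Precup's intuition holds without any change to the framework. OOIs keep the advantage of passing on a message immediately and without noise.

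We do not know whether the logarithmic factor is necessary, or what the exact exponents are under discounting or with overlapping sensor distributions. Temporally correlated noise is another natural extension. The main practical question is whether gradient methods discover this use of termination when the termination functions and the top-level policy share a noisy input.
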